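# Patch Length at Every Sample Size: Sharp Prediction Bounds for Attention-Based Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** With fixed attention weights, a forecaster that splits $L$ observations into patches of length $p$ and uses $m$ heads is a rank-$m$ regression with $d\asymp m(p+L/p)$ parameters. The existing guarantee for learning it from $n$ overlapping windows requires $n\gtrsim Ld$ and has an estimation term of order $Ld/n$. We prove an oracle inequality for every $n\ge1$, with leading constant $1+\epsilon$ and estimation term $m\{p/n+\log(1+L/n)/p\}$. Its constants depend on neither the window length nor the horizon. This rate is at most of order $d/n$, and it can tend to zero when parameters outnumber windows. It is minimax optimal when $n\ge L$, when $p\ge\sqrt{n\log(1+L/n)}$, and over a wider range at long horizons. We also show that rank-constrained least squares attains $d/n$ once $n\gtrsim L\log L$, and that patch length and head count can be selected on the training trajectory.

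## 1 INTRODUCTION

Patch tokens allow attention-based forecasters to read long histories (Nie et al., 2023). A long history also leaves few complete training windows in a series of given length. A theory of patch length should therefore cover windows that occupy much of the available data.

Chen, Chen and Wang (2026) showed that linear patch attention with fixed weights and $m$ heads represents exactly the $(L/p)\times p$ coefficient matrices of rank at most $m$. Write $d_m(p)$ for the dimension of this class and $A_m(p)$ for its approximation error. For a Gaussian state-space model, their Theorem 6 bounds the excess risk of rank-constrained least squares, with probability $1-\delta$, by

$$
C_1A_m(p)+\frac{C_2}{n}\Big\{d_m(p)+m\log\frac{12|\mathcal P_L|}{\delta}\Big\},
$$

where $\mathcal P_L$ is the set of candidate patch lengths. The theorem requires $n$ to exceed $C_0L$ times the quantity in braces, and its proof gives a constant $C_2$ that grows linearly in $L$. Since $d_m(p)\ge\sqrt L$, it needs at least order $L^{3/2}$ windows. Its estimation term also exceeds $L/n$, the parametric rate with no rank constraint. The authors leave open the improvement of the factor $L$ and the selection of $(p,m)$ from one trajectory.

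We settle both questions and remove the sample-size condition. The table compares the guarantees for a fixed state-space model, confidence level and $\epsilon$.

| Result | Windows required | Factor on $A_m(p)$ | Estimation term |
|---|---|---|---|
| Chen, Chen and Wang | $L\,d_m(p)$ | at least $66$ | $L\,d_m(p)/n$ |
| Theorem 3, same estimator | $L\log L$ | $1+\epsilon$ | $d_m(p)/n$ |
| Theorem 2, new estimator | $1$ | $1+\epsilon$ | $m\{p/n+\log(1+L/n)/p\}$ |

The last rate improves on parameter counting because lags are observed unequally often. The oldest lag appears in $n$ pairs of observations, and the newest in about $n+L$. The difficulty is to exploit this in the quadratic part of the loss, which couples all lags. We compare the fluctuations of the loss with an integral over the unit disc. A radial weight in this integral records the unequal counts, and products of filters can then be bounded pointwise.

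Our contributions are **(i)** an oracle inequality at every sample size, **(ii)** the optimal rate for the original least-squares estimator, **(iii)** minimax lower bounds, and **(iv)** a selection rule whose estimation penalty is smallest at $p=\sqrt{n\log(1+L/n)}$. Section 5 identifies the range in which our upper and lower bounds differ.

**Related work.** Reshaping a long filter into a low-rank matrix is an established device in signal processing (Paleologu et al., 2018; Boussé and De Lathauwer, 2018). Candès and Plan (2011) obtained optimal low-rank rates under restricted isometry. For unconstrained filters with independent inputs, Djehiche et al. (2021) proved the rate $L/n$ from $n\gtrsim L\log L$ windows. Our Gram matrix bound follows their approach and that of Meckes (2007). Yüksel et al. (2025) constrain the operator norm of an autoregressive filter and obtain parameter-counting rates up to logarithms, with rank restrictions on the lag matrices of a vector series. Our gain constraint is the scalar counterpart of theirs. To our knowledge, the disc comparison and the rate below $d_m(p)/n$ are new.

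## 2 PATCH ATTENTION WITH BOUNDED GAIN

This section fixes the model and shows that bounding the gain of a forecast costs no approximation accuracy in state-space models.

Let $(X_t)$ be a centered stationary Gaussian process with autocovariance $\gamma(k)=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm ik\omega}f(\omega)\,d\omega$. Assume throughout that

$$
0<f_-\le f\le f_+<\infty .
$$

We forecast $X_{t+H}$, $H\ge1$, from $x_t=(X_t,\dots,X_{t-L+1})^\top$. The data are the trajectory $X_{2-L},\dots,X_{n+H}$, which contains $n$ complete windows with their targets.

Let $\Gamma=\operatorname{Cov}(x_t)$, so that $f_-I\preceq\Gamma\preceq f_+I$, and let $b^\circ$ be the coefficient vector of the best linear forecast. The excess prediction risk of $b=(b_0,\dots,b_{L-1})^\top$ is

$$
\mathcal E(b)=\|b-b^\circ\|_\Gamma^2=(b-b^\circ)^\top\Gamma(b-b^\circ).
$$

For a divisor $p$ of $L$, put $N=L/p$ and let $[b]_p$ be the $N\times p$ matrix with entries $b_{jp+s}$, $0\le j<N$, $0\le s<p$. Call $(p,m)$ *admissible* if $1\le m\le\min(N,p)$. Larger head counts do not enlarge the class. Define

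$$
\mathcal M_m(p)=\{b:\operatorname{rank}[b]_p\le m\},\qquad
A_m(p)=\min_{\mathcal M_m(p)}\mathcal E,\qquad
d_m(p)=m(N+p-m).
$$

We identify $b$ with the polynomial $b(z)=\sum_\ell b_\ell z^\ell$. Its *gain* is $\|b\|_{\mathbb T}=\max_{|z|=1}|b(z)|$. For $K\ge1$, set

$$
\mathcal M_m^K(p)=\{b\in\mathcal M_m(p):\|b\|_{\mathbb T}\le K\},\qquad
A_m^K(p)=\min_{\mathcal M_m^K(p)}\mathcal E,\qquad
\Lambda=\frac{K^2f_+^2}{f_-}.
$$

**Lemma 1 (Best approximants have bounded gain).** *Suppose $|\gamma(k)|\le C_\gamma\rho^{|k|}$ with $0<\rho<1$. There is $K_0=K_0(C_\gamma,\rho,f_-)$ such that, for all $L$, $H$ and admissible $(p,m)$, every minimizer of $\mathcal E$ over $\mathcal M_m(p)$ has gain at most $K_0$. In particular, $\|b^\circ\|_{\mathbb T}\le K_0$, and $A_m^K(p)=A_m(p)$ for $K\ge K_0$.*

Chen, Chen and Wang assume a stable Gaussian state-space model with positive measurement variance. Such a model satisfies both the spectral bounds and the hypothesis of Lemma 1. In their setting, the results below therefore hold with the unconstrained error $A_m(p)$ and with constants determined by the model alone.

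## 3 PREDICTION BOUNDS FROM ONE TRAJECTORY

Throughout, $C$ and $c$ are positive universal constants that may change between occurrences.

### 3.1 Estimation at Every Sample Size

Put $T=n+L-1$. For $h\in\{0,H\}$ and $0\le\ell<L$, estimate $\gamma(h+\ell)$ without bias by

$$
\tilde\gamma_h(\ell)=\frac1{T-\ell}\sum_{t=2-L+\ell}^{n}X_{t+h}X_{t-\ell}.
$$

Our estimator is a constrained Yule–Walker fit:

$$
\tilde b_{p,m}\in\operatorname*{arg\,min}_{b\in\mathcal M_m^K(p)}\tilde R(b),\qquad
\tilde R(b)=\sum_{k,\ell}b_kb_\ell\,\tilde\gamma_0(|k-\ell|)-2\sum_\ell b_\ell\,\tilde\gamma_H(\ell).
$$

The quadratic form may be indefinite, but the constraint set is compact. For $0<\delta<1$, write $x=\log(e/\delta)$ and $J=\log(1+L/n)$, and define

$$
\psi_m(p)=m\Big(\frac pn+\frac Jp\Big),\qquad
\Psi_m(p)=\psi_m(p)+\frac mn\big\{x+x^2\min(1,L/n)\big\}.
$$

**Theorem 2 (Prediction bound at every sample size).** *Let $n,L,H\ge1$, $K\ge1$ and $0<\epsilon\le1$. With probability at least $1-\delta$, simultaneously for all admissible $(p,m)$,*

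$$
\mathcal E(\tilde b_{p,m})\le(1+\epsilon)A_m^K(p)+\frac{C\Lambda}{\epsilon}\,\Psi_m(p).
$$

Since $J\le L/n$, we always have $\psi_m(p)\le2d_m(p)/n$. When $n\ll L$, the contribution $mN/n$ of the across-patch weights falls to $mJ/p$, so the window length enters only logarithmically. Uniformity over patch lengths and head counts adds no logarithmic factor.

### 3.2 Least Squares Without the Factor $L$

Let $\hat b_{p,m}$ be any global minimizer of $\sum_{t=1}^n(X_{t+H}-b^\top x_t)^2$ over $\mathcal M_m(p)$. This is the estimator of Chen, Chen and Wang, and it has no gain constraint.

**Theorem 3 (Rank-constrained least squares).** *Let $K=\max(1,\|b^\circ\|_{\mathbb T})$ and $0<\epsilon\le1$. If $n\ge C(f_+/f_-)^2\epsilon^{-2}L\log(eL/\delta)$, then with probability at least $1-\delta$, simultaneously for all admissible $(p,m)$,*

$$
\mathcal E(\hat b_{p,m})\le(1+\epsilon)A_m(p)+\frac{C\Lambda}{\epsilon}\,\frac{d_m(p)+\log(1/\delta)}{n}.
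$$

### 3.3 Lower Bounds

Let $\mathcal F_m(p)$ consist of the centered stationary Gaussian processes with $1/2\le f\le2$ and $b^\circ\in\mathcal M_m^1(p)$. Define the minimax risk

$$
\mathfrak R_m(p)=\inf_{\check b}\ \sup_{\mathcal F_m(p)}\mathbb E\,\mathcal E(\check b),
$$

where $\check b$ ranges over all estimators based on the trajectory, of any rank.

**Theorem 4 (Minimax risk).** *For all $n,L,H$ and admissible $(p,m)$,*

$$
c\min\Big\{1,\frac{mp}n+\frac{\min(1,L/n)}p\Big\}\le\mathfrak R_m(p)\le C\min\{1,\psi_m(p)\}.\tag{1}
$$

*If $n\ge L$ or $H\ge L$, then also*

$$
\mathfrak R_m(p)\ge c\min\Big\{1,\frac{mp}n+\frac mp\min\big(J,\sqrt{p/m}\big)\Big\}.\tag{2}
$$

*Hence $\mathfrak R_m(p)\asymp\min\{1,\psi_m(p)\}$ in each of the following cases:*

1. *$n\ge L$, where the rate is $d_m(p)/n$;*
2. *$p\ge\sqrt{nJ}$, which includes every $p\ge\sqrt L$;*
3. *$H\ge L$ and $p\ge mJ^2$.*

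The first case shows that the rate in Theorem 3 is optimal throughout its range. The third shows that the logarithm in Theorem 2 is necessary for a bound that holds at all horizons.

## 4 CHOOSING PATCH LENGTH AND HEAD COUNT

### 4.1 The Reference Patch Length

With $p_*=\sqrt{n\log(1+L/n)}$, the estimation term is

$$
\psi_m(p)=m\sqrt{J/n}\,\Big(\frac p{p_*}+\frac{p_*}p\Big).
$$

For $n\ge L$ we have $p_*\asymp\sqrt L$, which recovers the balanced reference of Chen, Chen and Wang. For $n\ll L$, the minimizer is much smaller.

For example, let $n\ge2$ be a power of two, $L=n^2$ and $m=1$. Every patch length then has at least as many parameters as there are windows. At any horizon, Theorem 4 gives $\mathfrak R_1(\sqrt L)\ge c$. At the smallest power of two $p\ge p_*$, it gives $\mathfrak R_1(p)\asymp\sqrt{(\log n)/n}$.

### 4.2 Selection from the Training Trajectory

The preceding comparison concerns estimation alone. A penalty in the manner of Barron et al. (1999) also accounts for the unknown approximation errors.

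**Theorem 5 (Joint selection).** *Let $\mathcal A$ be a nonempty set of admissible pairs with $p\le n$. Let $K\ge1$, $0<\epsilon\le1$ and $\kappa\ge C\Lambda/\epsilon$. If $(\hat p,\hat m)$ minimizes $\tilde R(\tilde b_{p,m})+\kappa\Psi_m(p)$ over $\mathcal A$, then with probability at least $1-\delta$,*

$$
\mathcal E(\tilde b_{\hat p,\hat m})\le\min_{(p,m)\in\mathcal A}\big\{(1+\epsilon)A_m^K(p)+2\kappa\Psi_m(p)\big\}.
$$

No data are held out. This matters when $n<L$, because any two windows then overlap. The excluded pairs with $p>n$ have minimax risk bounded away from zero.

## 5 SCOPE AND CONCLUSION

Patch attention with fixed weights can be learned at the rate $m\{p/n+\log(1+L/n)/p\}$ from any number of windows. Its patch length and head count can be chosen from the same data.

We have not determined the exact minimax rate when $n<L$, $p<p_*$, and either $H<L$ or $p<mJ^2$. There the bounds in (1) differ by at most a factor of order $mJ$. The lower bounds use state-space models whose dimension grows with $L+H$, so one fixed model may admit faster rates. The new estimator takes $K$ as an input, and the selection rule needs an upper bound on $f_+^2/f_-$. As in the earlier theorem, the guarantees concern global minimizers, and we make no claim about computing them.

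---

## A GUIDE AND NOTATION

Appendix B proves Lemma 1. Appendix C develops the stochastic bounds, which Appendix D applies to Theorems 2, 5 and 3. Appendix E proves Theorem 4.

For $b\in\mathbb R^L$, let $b^*$ be the reversed vector, so that $b^*(z)=z^{L-1}b(1/z)$. Reversal preserves the gain and the singular values of $[b]_p$. The symbol $b^*b$ denotes a product of polynomials. Moment orders $q$ are at least two. A standard complex Gaussian vector has independent circularly symmetric entries of unit variance.

We use four standard facts. See Vershynin (2018) for the Gaussian inequalities.

**(F1)** If $g$ is standard Gaussian and $F$ is a $\lambda$-Lipschitz seminorm, then $\|F(g)\|_{L^q}\le\mathbb EF(g)+C\lambda\sqrt q$. For real $g$, the Hanson–Wright inequality bounds $\|g^\top Mg-\operatorname{tr}M\|_{L^q}$ by $C(\sqrt q\|M\|_{\rm F}+q\|M\|_{\rm op})$. The same bound holds for $g^\top Mg'$ with independent real or complex standard Gaussians.

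**(F2)** Let $U,V$ be centered real Gaussian processes that vanish at a common index and satisfy $\mathbb E(U_s-U_t)^2\le\mathbb E(V_s-V_t)^2$. The Sudakov–Fernique inequality gives $\mathbb E\sup U\le\mathbb E\sup V$. Together with (F1), this yields

$$
\big\|\sup|U|\big\|_{L^q}\le2\,\mathbb E\sup V+C\sqrt q\,\sup_t\|V_t\|_{L^2}\le C\big\|\sup|V|\big\|_{L^q}.
$$

**(F3)** By Bernstein's derivative inequality, the maximum modulus of a trigonometric polynomial of degree below $d$ is at most twice its maximum over $8d$ equally spaced points.

**(F4)** For at most $e^{Ch}$ random variables, $\|\max_i|U_i|\|_{L^q}\le e^C\max_i\|U_i\|_{L^{\max(q,h)}}$. Also, $\Pr(|U|>t\|U\|_{L^q})\le t^{-q}$.

## B GAIN OF THE BEST APPROXIMANTS

*Proof of Lemma 1.* We use exponential weights, as in Combes and Thomas (1973). Choose $\alpha>0$ so that $\rho e^\alpha<1$ and $C_\gamma\sum_{k\in\mathbb Z}\rho^{|k|}(e^{\alpha|k|}-1)\le f_-/2$.

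Let $\bar b$ be a minimizer, and let $E\subset\mathcal M_m(p)$ be a linear subspace containing it. Then $\Gamma\bar b-v\perp E$, where $v_\ell=\gamma(H+\ell)$. Suppose that $\phi$ is $1$-Lipschitz on $\{0,\dots,L-1\}$, that $\phi(0)=0$, and that $W=\operatorname{diag}(e^{\alpha\phi(\ell)})$ preserves $E$. Testing against $W^2\bar b$ and writing $y=W\bar b$ gives

$$
y^\top W\Gamma W^{-1}y=y^\top Wv .
$$

Schur's test gives $\|W\Gamma W^{-1}-\Gamma\|_{\rm op}\le f_-/2$, and $\|Wv\|_2\le C_\gamma/(1-\rho e^\alpha)$. Hence

$$
\|y\|_2\le K_1:=\frac{2C_\gamma}{f_-(1-\rho e^\alpha)}.
$$

Apply this twice. First let $E$ consist of the matrices whose rows lie in the row space of $[\bar b]_p$, with $\phi(jp+s)=j$. Then let $E$ consist of those whose columns lie in its column space, with $\phi(jp+s)=\min(s,p-s)$. The geometric mean of the two resulting entry bounds is

$$
|\bar b_{jp+s}|\le K_1e^{-\alpha\{j+\min(s,p-s)\}/2}.
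$$

Therefore $\|\bar b\|_{\mathbb T}\le\|\bar b\|_1\le2K_1(1-e^{-\alpha/2})^{-2}$. Taking $m=\min(N,p)$ covers $b^\circ$. ∎

## C FLUCTUATIONS OF THE EMPIRICAL RISK

### C.1 Decoupling

We begin with a standard form of Gaussian decoupling.

**Lemma 6.** *Let $\xi,\zeta$ be centered, jointly Gaussian real vectors with covariances at most $\alpha^2I$ and $\beta^2I$. Let $g,g'$ be independent standard complex Gaussian vectors of the same respective lengths. For every seminorm $F$ on complex matrices,*

$$
\|F(\xi\zeta^\top-\mathbb E\xi\zeta^\top)\|_{L^q}\le4\alpha\beta\,\|F(gg'^\top)\|_{L^q}.
$$

*Proof.* Take an independent copy $(\xi',\zeta')$, and put $\xi_\pm=(\xi\pm\xi')/\sqrt2$ and $\zeta_\pm=(\zeta\pm\zeta')/\sqrt2$. By Jensen's inequality, we may replace the centered matrix by

$$
\xi\zeta^\top-\xi'\zeta'^\top=\xi_+\zeta_-^\top+\xi_-\zeta_+^\top .
$$

In each product on the right, the factors are independent. Adding independent centered real and imaginary Gaussian parts turns them into $\sqrt2\alpha g$ and $\sqrt2\beta g'$. By Jensen's inequality again, this can only increase the moment. ∎

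### C.2 Operator norm of a reshaped vector

A rank-one filter of unit Euclidean norm can have gain $\sqrt{Np}$. A single net pays this gain at the full entropy of the class. Chaining with two norms (Talagrand, 2014) pays it only at coarse scales.

**Lemma 7.** *Suppose that a random vector $w\in\mathbb R^{Np}$ satisfies $\|\langle w,a\rangle\|_{L^q}\le\alpha\sqrt q\|a\|_2+\beta q\|a\|_{\mathbb T}$ for all $a$ and $q$. Then, with $D=N+p$,*

$$
\big\|\,\|[w]_p\|_{\rm op}\big\|_{L^q}\le C\alpha\sqrt{D+q}+C\beta\sqrt{Np}\,(\sqrt D+q).
$$

*Proof.* Let $\mathcal T$ consist of the polynomials $u(z^p)v(z)$, where $u,v$ range over $1/4$-nets of the unit spheres of $\mathbb R^N$ and $\mathbb R^p$. We can arrange that $|\mathcal T|\le9^D$, and $\|[w]_p\|_{\rm op}\le2\max_{a\in\mathcal T}|\langle w,a\rangle|$. Let $k_1$ be the largest integer with $4^{k_1}\le D$. For $0\le k\le k_1$, put $h_k=4^k\log(eD/4^k)$, which increases with $k$.

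*Step 1: partitions in the gain norm.* Given a unit vector $u\in\mathbb R^d$ with $d\le D$, evaluate $u(z)/\sqrt{8d}$ at the $8d$-th roots of unity. The real and imaginary parts form a unit vector in $\mathbb R^{16d}$. Multiply it by $2^k$ and round toward zero.

The resulting integer vector has squared Euclidean norm, and hence $\ell_1$ norm, at most $s=4^k$. It therefore takes at most $2^s\binom{16d+s}{s}\le e^{Ch_k}$ values. By (F3), two vectors with the same rounding differ in gain by at most $C\sqrt d\,2^{-k}$.

Apply this to both factors, using $\|u\|_{\mathbb T}\le\sqrt N$ and $\|v\|_{\mathbb T}\le\sqrt p$. Choosing one representative in each cell gives maps $\pi_k:\mathcal T\to\mathcal T$ with

$$
|\pi_k(\mathcal T)|\le e^{Ch_k},\qquad\|a-\pi_ka\|_{\mathbb T}\le C\sqrt{Np}\,2^{-k}.
$$

Since $h_{k_1}\ge D/4$, we may take $\pi_{k_1}$ to be the identity.

*Step 2: chaining.* Let $k_0$ be the largest $k\le k_1$ with $h_k\le q$, or zero if there is none. Write

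$$
a=\pi_{k_0}a+\sum_{k_0<k\le k_1}(\pi_ka-\pi_{k-1}a).
$$

By (F4), the first term contributes at most $C(\alpha\sqrt{q'}+\beta\sqrt{Np}\,q')$, where $q'=q+\log(eD)$. The increment at level $k$ has Euclidean norm at most two and contributes at most $C(\alpha\sqrt{h_k}+\beta\sqrt{Np}\,2^{-k}h_k)$. Finally, $\sum_k(\sqrt{h_k}+2^{-k}h_k)\le C\sqrt D$ and $\log(eD)\le2\sqrt D$. ∎

### C.3 Comparison on the disc

Put $Z(b)=\tilde R(b)-\mathbb E\tilde R(b)$. By unbiasedness, $\tilde R(b)-\mathcal E(b)-Z(b)$ does not depend on $b$. The next result replaces the quadratic process $Z$ by a linear one and retains the unequal pair counts.

**Proposition 8.** *There is a random vector $w\in\mathbb R^L$ with the following properties.*

*(a) If $a_j=0$ for all $j<k$, then*

$$
\|\langle w,a\rangle\|_{L^q}\le C\sqrt{\frac q{n+k}}\,\|a\|_2+\frac{Cq}{n+k}\,\|a\|_{\mathbb T}.
$$

*(b) If $\mathcal S\subset\{b\in\mathbb R^L:\|b\|_{\mathbb T}\le K\}$ and $\bar b\in\mathcal S$, then*

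$$
\Big\|\sup_{b\in\mathcal S}|Z(b)-Z(\bar b)|\Big\|_{L^q}\le CKf_+\Big\|\sup_{\Delta\in\mathcal S-\bar b}\big(|\langle w,\Delta\rangle|+|\langle w,\Delta^*\rangle|\big)\Big\|_{L^q}.
$$

*Proof. Step 1: Hankel forms.* For $0\le s,t<T$, put $\xi_s=X_{2-L+s}$ and $\zeta^{(h)}_t=X_{n+h-t}$. These vectors have covariance at most $f_+I$. For a polynomial $a$, with $a_j=0$ for $j<0$, define the $T\times T$ matrix

$$
\mathsf H(a)_{st}=\frac{a_{s+t-n+1}}{s+t+1}.
$$

The products in $\tilde\gamma_h(\ell)$ are exactly the $\xi_s\zeta^{(h)}_t$ with $s+t+1=T-\ell$. Hence

$$
\sum_\ell b_\ell\tilde\gamma_H(\ell)=\xi^\top\mathsf H(b^*)\zeta^{(H)}.\tag{3}
$$

For $|\ell|<L$, let $\varrho_\ell=\sum_kb_kb_{k+\ell}$, which is the coefficient of $z^{L-1-\ell}$ in $b^*b$. Also let

$$
S_\ell=\sum_{s+t+1=T-\ell}\xi_s\zeta^{(0)}_t=(T-|\ell|)\,\tilde\gamma_0(|\ell|).
$$

Both sequences are even in $\ell$. Define $\vartheta(u)=2-(1-u)/(1+|u|)$. The even part of

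$$
\frac{\vartheta(\ell/T)}{T-\ell}=\frac2{T-\ell}-\frac1{T+|\ell|}
$$

is $1/(T-|\ell|)$. Consequently,

$$
\sum_{k,\ell}b_kb_\ell\tilde\gamma_0(|k-\ell|)=\sum_{|\ell|<L}\frac{\varrho_\ell S_\ell}{T-|\ell|}
=\sum_{s,t}\vartheta\Big(\frac{T-1-s-t}T\Big)\mathsf H(b^*b)_{st}\,\xi_s\zeta^{(0)}_t.\tag{4}
$$

Apply Lemma 6 to the suprema over $\mathcal S$ of the centered increments of (3) and (4). This replaces the data by $g,g'$ at the cost of a factor $4f_+$.

The restriction of $\vartheta$ to $[-1,1]$ has a Lipschitz $2\pi$-periodic extension, whose Fourier coefficients are absolutely summable. Each Fourier mode multiplies the entries of $g$ and $g'$ by deterministic phases, which preserves their joint law. Thus $\vartheta$ can be removed at the cost of a universal factor. It remains to bound

$$
\Big\|\sup_{b\in\mathcal S}\big|g^\top\mathsf H(a_b-a_{\bar b})g'\big|\Big\|_{L^q}\qquad\text{for }a_b=b^*\text{ and for }a_b=b^*b.
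$$

Since $s+t+1=(s+\frac12)+(t+\frac12)$, the process $g^\top\mathsf H(a)g'$ is the sum of

$$
U(a)=\sum_{s,t}\frac{(s+\frac12)\,a_{s+t-n+1}}{(s+t+1)^2}\,g_sg'_t
$$

and a process with the same law. It suffices to treat $U$.

*Step 2: the conditional variance.* On the unit disc, take the Littlewood–Paley measure $d\sigma=(2/\pi)\log(1/|z|)\,d\mathrm{Area}$. It satisfies

$$
\int z^k\bar z^{\,l}\,d\sigma=\frac{\mathbf 1\{k=l\}}{(k+1)^2}.
$$

Put $Y(z)=\sum_tg'_t\bar z^{\,t}$ and $\|a\|_Y^2=\int|z^{n-1}a(z)Y(z)|^2\,d\sigma$. Then

$$
U(a)=\sum_sg_s\,(s+\tfrac12)\int z^{n-1}a(z)Y(z)\,\bar z^{\,s}\,d\sigma .
$$

The functions $(s+1)z^s$ are orthonormal in $L^2(\sigma)$, so Bessel's inequality gives

$$
\mathbb E\big(|U(a)|^2\mid g'\big)\le\|a\|_Y^2.\tag{5}
$$

Conditionally on $g'$, let $w$ be the centered Gaussian vector with $\mathbb E(\langle w,a\rangle^2\mid g')=\|a\|_Y^2$ for all $a\in\mathbb R^L$.

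*Step 3: proof of (b).* For $b,b'\in\mathcal S$, the maximum principle gives, throughout the disc and for both choices of $a_b$,

$$
|a_b-a_{b'}|^2\le2K^2\big(|b-b'|^2+|b^*-b'^*|^2\big).
$$

Let $w'$ be a conditionally independent copy of $w$. By (5), the real and imaginary parts of $U(a_b-a_{\bar b})$ have conditional increment variances no larger than those of

$$
\sqrt2K\big(\langle w,b-\bar b\rangle+\langle w',b^*-\bar b^*\rangle\big).
$$

Apply (F2) conditionally on $g'$, and then integrate over $g'$.

*Step 4: proof of (a).* Put $\nu=n+k$. Then

$$
\mathbb E\|a\|_Y^2=\sum_{j,t}\frac{a_j^2}{(n+j+t)^2}\le\frac{2\|a\|_2^2}\nu .
$$

Moreover, $|a(z)|\le|z|^k\|a\|_{\mathbb T}$ in the disc, so

$$
\|a\|_Y^2\le\|a\|_{\mathbb T}^2\sum_t\frac{|g'_t|^2}{(\nu+t)^2}.
$$

Thus $\|a\|_Y$ is a seminorm of $g'$ with Lipschitz constant at most $\|a\|_{\mathbb T}/\nu$. Conditional Gaussianity gives $\|\langle w,a\rangle\|_{L^q}\le C\sqrt q\,\big\|\|a\|_Y\big\|_{L^q}$, and (F1) completes the proof. ∎

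### C.4 Blocks of comparable sample size

Suppose $p\le n$. Divide the $N$ rows into consecutive blocks as follows. Start with $\nu_0=n$. Block $i$ contains the next $N_i=\lfloor\nu_i/p\rfloor$ rows, or all remaining rows if there are fewer, and $\nu_{i+1}=\nu_i+N_ip$. Its coordinates $j$ satisfy $\nu_i\le n+j<\nu_{i+1}\le2\nu_i$.

Put $\theta_i=N_ip/\nu_i$. Every block except possibly the last has $\theta_i\ge1/2$, and $\sum_i\log(1+\theta_i)=J$. Therefore

$$
\theta_i\le\min(1,L/n),\qquad J\le\sum_i\theta_i\le2J,\qquad\sum_i\frac1{\nu_i}\le\frac3n.\tag{6}
$$

By Proposition 8(a), Lemma 7 applies to block $i$ of $[w]_p$ with $\alpha=C\nu_i^{-1/2}$ and $\beta=C/\nu_i$. The squared operator norm of a matrix is at most the sum of those of its row blocks. Hence

$$
\big\|\,\|[w]_p\|_{\rm op}\big\|_{L^q}^2\le C\sum_i\frac{N_i+p+q+\theta_iq^2}{\nu_i}
\le C\Big\{\frac Jp+\frac{p+q+q^2\min(1,L/n)}n\Big\}.\tag{7}
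$$

## D PROOFS OF THE PREDICTION BOUNDS

Throughout this appendix, $\eta=\epsilon/14$.

### D.1 The bound at every sample size

*Proof of Theorem 2.* Let $\bar b_{p,m}$ attain $A_m^K(p)$. If $p>n$, then $\psi_m(p)>1$ and $\|\tilde b_{p,m}-\bar b_{p,m}\|_\Gamma^2\le4\Lambda$. The claim then follows from the triangle inequality.

Suppose $p\le n$. Write $\bar b=\bar b_{p,m}$ and $q_p=x+2+3\log p$, and set

$$
\Omega(r)=\sup\big\{|Z(b)-Z(\bar b)|:\ b\in\mathcal M_m^K(p),\ \|b-\bar b\|_\Gamma\le r\big\}.
$$

For each $\Delta=b-\bar b$ in this supremum, $[\Delta]_p$ and $[\Delta^*]_p$ have nuclear norm at most $r\sqrt{2m/f_-}$. Combine Proposition 8(b) with (7), using $\log^2(ep)\le Cp$. This gives

$$
\|\Omega(r)\|_{L^{q_p}}\le\lambda r,\qquad\lambda^2=C\Lambda\Psi_m(p).
$$

Let $r_k=2^k\cdot4e\lambda/\eta$ for $k\ge0$. By (F4), outside an event of probability at most $\sum_k(e2^k)^{-q_p}\le2e^{-q_p}$,

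$$
\Omega(r_k)\le e2^k\lambda r_k=\eta r_k^2/4\qquad\text{for all }k.
$$

Given $b$, choose the smallest $k$ with $\|b-\bar b\|_\Gamma\le r_k$. Then $r_k\le\max(r_0,2\|b-\bar b\|_\Gamma)$. Also $\|b-\bar b\|_\Gamma^2\le4\mathcal E(b)$, because $\mathcal E(\bar b)\le\mathcal E(b)$. We obtain

$$
|Z(b)-Z(\bar b_{p,m})|\le4\eta\,\mathcal E(b)+C\Lambda\Psi_m(p)/\eta\qquad\text{for all }b\in\mathcal M_m^K(p).\tag{8}
$$

Each $p$ has at most $p$ admissible head counts, and $3\sum_{p\ge1}p\,e^{-q_p}\le\delta$. Thus (8) holds for all pairs with probability at least $1-2\delta/3$. On this event, $\tilde R(\tilde b_{p,m})\le\tilde R(\bar b_{p,m})$ implies

$$
(1-4\eta)\,\mathcal E(\tilde b_{p,m})\le A_m^K(p)+C\Lambda\Psi_m(p)/\eta .
$$

Finally, $(1-4\eta)^{-1}\le1+\epsilon$. ∎

### D.2 Selection

*Proof of Theorem 5.* Let $(p_0,m_0)$ attain the minimum in the statement, and put $b'=\bar b_{p_0,m_0}$. Proposition 8, applied to a two-point set, gives

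$$
\|Z(\bar b_{p,m})-Z(b')\|_{L^q}\le CKf_+\big(\|\bar b_{p,m}-b'\|_2\sqrt{q/n}+Kq/n\big).
$$

Take $q=q_p$, for which $q_p/n\le C\Psi_m(p)$. By (F4) and Young's inequality, with probability at least $1-\delta/3$, every pair in $\mathcal A$ satisfies

$$
|Z(\bar b_{p,m})-Z(b')|\le2\eta\{A_m^K(p)+\mathcal E(b')\}+C\Lambda\Psi_m(p)/\eta.\tag{9}
$$

Write $\tilde b=\tilde b_{\hat p,\hat m}$. By definition,

$$
\tilde R(\tilde b)+\kappa\Psi_{\hat m}(\hat p)\le\tilde R(b')+\kappa\Psi_{m_0}(p_0).
$$

Use (8) and (9) at $(\hat p,\hat m)$, together with $A^K_{\hat m}(\hat p)\le\mathcal E(\tilde b)$. This yields

$$
(1-6\eta)\,\mathcal E(\tilde b)\le(1+2\eta)\,\mathcal E(b')+\kappa\Psi_{m_0}(p_0)+(C\Lambda/\eta-\kappa)\Psi_{\hat m}(\hat p).
$$

The last term is nonpositive by the condition on $\kappa$. The result follows from $(1+2\eta)/(1-6\eta)\le1+\epsilon$ and $1-6\eta\ge1/2$. ∎

### D.3 Least squares

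*Proof of Theorem 3.* Put $y=\log(eL/\delta)$ and $\hat\Gamma=n^{-1}\sum_{t=1}^nx_tx_t^\top$. The hypothesis implies $n\ge2Ly$.

*Step 1: the Gram matrix.* Use the notation $\xi,\varrho_\ell,S_\ell$ of Proposition 8. The forecasts $b^\top x_t$ are the middle $n$ entries of the full convolution of $b$ and $\xi$. Hence

$$
n\,b^\top\hat\Gamma b=\sum_{|\ell|<L}\varrho_\ell S_\ell-B(b),
$$

where $B(b)$ is the sum of squares of the first and last $L-1$ entries of that convolution.

Let $\|b\|_2=1$. Then $\mathbb EB(b)\le2Lf_+$. Also, $B(b)$ is at most the sum of the squared gains of the two vectors formed by the first and last $L-1$ entries of $\xi$. By (F3) and Gaussian tails, this sum is at most $Cf_+Ly$ with probability at least $1-\delta/4$.

The $\varrho_\ell$ are the Fourier coefficients of $|b(e^{\mathrm i\omega})|^2$. The centered first term is therefore bounded in absolute value by

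$$
\max_\omega\Big|\sum_{|\ell|<L}(S_\ell-\mathbb ES_\ell)\cos\ell\omega\Big|.
$$

For fixed $\omega$, this sum is a centered quadratic form in $\xi$. Its matrix has squared Frobenius norm at most $2LT$ and operator norm at most $2L$. By (F1), (F3) and (F4), the maximum is at most $Cf_+(\sqrt{LTy}+Ly)$ with probability at least $1-\delta/4$.

Thus $\|\hat\Gamma-\Gamma\|_{\rm op}\le Cf_+\sqrt{Ly/n}\le\eta f_-$, and

$$
(1-\eta)\Gamma\preceq\hat\Gamma\preceq(1+\eta)\Gamma.\tag{10}
$$

In particular, the least-squares minimizers exist on this event.

*Step 2: the score.* Let $u_t=X_{t+H}-b^{\circ\top}x_t$ and $G=n^{-1}\sum_{t=1}^nu_tx_t$. Then $\mathbb EG=0$, and $(u_t)$ has spectral density at most $4K^2f_+$. We have $n\langle G,a\rangle=u^\top M_a\xi$ for a convolution matrix with $\|M_a\|_{\rm F}=\sqrt n\|a\|_2$ and $\|M_a\|_{\rm op}\le\|a\|_{\mathbb T}$. Lemma 6 and (F1) give

$$
\|\langle G,a\rangle\|_{L^q}\le CKf_+\big(\sqrt{q/n}\,\|a\|_2+q\|a\|_{\mathbb T}/n\big).\tag{11}
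$$

Fix $p$, and put $D=N+p$ and $k=\lceil y/D\rceil$. Let $s_r^2$ be the sum of the $r$ largest squared singular values of $[G]_p$. We claim that

$$
\|s_k\|_{L^{2y}}\le CKf_+\sqrt{kD/n}.
$$

For $k=1$, this follows from Lemma 7 and $Ly\le n$.

For $k>1$, Lemma 3.1 of Candès and Plan (2011) provides a $1/4$-net of the matrices with rank at most $k$ and unit Frobenius norm. It has at most $36^{k(D+1)}\le e^{Cy}$ elements. A difference of two such matrices splits into two orthogonal matrices of rank at most $k$, so $s_k$ is at most twice the maximum of $|\langle G,a\rangle|$ over the net. The claim follows from (11), (F4), $\|a\|_{\mathbb T}\le\sqrt L$ and $Ly\le n$.

Apply (F4) and a union bound over the at most $L$ values of $p$. With probability at least $1-\delta/2$, every admissible pair satisfies

$$
s_{2m}^2\le(2m/k+1)s_k^2\le CK^2f_+^2\,\frac{mD+y}n\le CK^2f_+^2\,\frac{d_m(p)+\log(1/\delta)}n.\tag{12}
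$$

The last step uses $\log(eL)\le D$ and $mD\le2d_m(p)$.

*Step 3: the basic inequality.* Let $\bar b$ attain $A_m(p)$, and write $\hat b=\hat b_{p,m}$. Optimality and (10) give

$$
(1-\eta)\,\mathcal E(\hat b)\le(1+\eta)A_m(p)+2\langle G,\hat b-\bar b\rangle .
$$

The last term is at most $2s_{2m}\|\hat b-\bar b\|_2\le4\eta\,\mathcal E(\hat b)+s_{2m}^2/(\eta f_-)$. Now use (12) and $(1+\eta)/(1-5\eta)\le1+\epsilon$. ∎

## E PROOF OF THE MINIMAX BOUNDS

In an autoregression with coefficients $b$, short-lag covariances carry information about $|b(z)|$ on the unit circle. These covariances are observed many more than $n$ times when $L\gg n$. We hide this information by using alternatives with a common modulus.

### E.1 Two packings

The first construction uses the zero-flipping ambiguity of phase retrieval (Hofstetter, 1964). The second is a volume argument of the kind used by Gluskin (1989).

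**Lemma 9.** *(a) For $k\ge1$, there are at least $\max(2,e^{ck})$ real polynomials of degree below $k$ that have gain at most one, the same modulus on the unit circle, and pairwise Euclidean distances at least $c$.*

*(b) For $M,m\ge1$, there are at least $2^{Mm}$ real $M\times m$ matrices $P$ with pairwise Frobenius distances at least $c$, such that $|\sum_{j,s}P_{js}z_1^jz_2^s|\le1$ whenever $|z_1|=|z_2|=1$.*

*Proof.* (a) For $k\le16$, use $\pm1$. Otherwise, let $d$ be the largest even integer below $k$. The roots $\alpha$ of $z^d=-1/2$ form $d/2$ conjugate pairs. For a union $I$ of such pairs, define

$$
Q_I(z)=\prod_{\alpha\in I}(z-\alpha)\prod_{\alpha\notin I}(1-\bar\alpha z).
$$

This polynomial is real and has modulus $|1+z^d/2|$ on the circle. It vanishes on $I$. For a root $\alpha\notin I$, the inequality $|1-\bar\beta\alpha|\ge|\alpha-\beta|$ gives

$$
|Q_I(\alpha)|\ge(1-|\alpha|^2)\prod_{\beta\ne\alpha}|\alpha-\beta|=d(1-4^{-1/d})|\alpha|^{d-1}\ge\tfrac12 .
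$$

For $\deg a\le d$, the discrete Parseval identity gives $\sum_\alpha|a(\alpha)|^2\le2d\|a\|_2^2$. Hence $\|Q_I-Q_{I'}\|_2^2\ge|I\triangle I'|/(8d)$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{d/16}$ unions with pairwise $|I\triangle I'|\ge d/8$. Multiply the corresponding polynomials by $2/3$.

(b) Put $d=Mm$, and give $P$ independent standard Gaussian entries. The real and imaginary parts of its polynomial on an $8M\times8m$ grid are $128d$ centered Gaussian variables of variance at most $d$. Šidák's (1967) inequality says that the probability of an intersection of symmetric slabs is at least the product of their probabilities. All these variables therefore lie in $[-\sqrt d,\sqrt d]$ with probability at least $2^{-128d}$. On this set, two applications of (F3) bound the polynomial by $6\sqrt d$.

A Euclidean ball of radius $r\sqrt d$ has Gaussian measure at most $(\sqrt e\,r)^d$. For a small universal $r$, a maximal $r\sqrt d$-separated subset thus has at least $2^d$ elements. Divide them by $6\sqrt d$. ∎

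### E.2 Divergence bounds

For $\|b\|_{\mathbb T}\le1/4$, put $u(z)=z^Hb(z)$ and consider the spectral densities

$$
f^{\rm AR}=|1-u|^{-2},\qquad f^{\rm MA}=1+2\operatorname{Re}u .
$$

Both lie in $[1/2,2]$. The first belongs to the causal autoregression $X_{t+H}=b^\top x_t+\varepsilon_{t+H}$, for which $b^\circ=b$. If $H\ge L$, the second has $\Gamma=I$ and $\gamma(H+\ell)=b_\ell$, so again $b^\circ=b$. In both cases $f-1/4$ is positive and rational. These processes are therefore stable state-space models with measurement variance $1/4$.

**Lemma 10.** *Let $b,b'$ have gain at most $1/4$, and put $\Delta=b-b'$. The Kullback–Leibler divergence between the laws of the two trajectories is at most $C\sum_j(n+j)(\Delta_j^*)^2$ in each of these cases:*

*(a) the MA model with $H\ge L$;*

*(b) the AR model with $H<L\le n$;*

*(c) the AR model with $|b|=|b'|$ on the unit circle and $\deg b^*,\deg b'^*<n$.*

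*Proof.* Put $\bar L=L+H-1$. The trajectory has length $n+\bar L$, and its covariance matrices $\Sigma,\Sigma'$ are at least $I/2$. The symmetrized divergence is

$$
\tfrac12\operatorname{tr}\{(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\}\le2\|\Sigma-\Sigma'\|_{\rm F}^2=2\|f-f'\|_\diamond^2 .
$$

Here $\|v\|_\diamond^2=\sum_j(n+\bar L-|j|)_+|\hat v(j)|^2$, where $\hat v(j)$ are the Fourier coefficients of $v$.

In case (a), the coefficient $\Delta_j^*$ sits at the lags $\pm(\bar L-j)$, whose weight is $n+j$. In case (b), all weights are at most $3n$, and $|f-f'|\le C|\Delta|$ on the circle.

In case (c), the identity $(1-|u|^2)/|1-u|^2=2\operatorname{Re}(1-u)^{-1}-1$ and the common modulus give

$$
f-f'=2\operatorname{Re}\sum_{s\ge0}|u|^{2s}v,\qquad v=\frac{u-u'}{(1-u)(1-u')}.
$$

The Fourier coefficients of $v$ vanish at lags $j\le\bar L-n$, and $|u|^2$ is a trigonometric polynomial of degree below $n$. Thus $|u|^{2s}v$ is supported on lags $j>\bar L-(s+1)n$, where the weight is at most $(s+2)n$. Its $L^2$ norm is at most $C16^{-s}\|\Delta\|_2$. Summing over $s$ gives $\|f-f'\|_\diamond\le C\sqrt n\,\|\Delta\|_2$. ∎

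### E.3 Completion of the proof

We use the following consequence of the Fano and Pinsker inequalities (Tsybakov, 2009, Chapter 2). Suppose that $M\ge2$ parameters have pairwise distances at least $s$ and pairwise divergences at most $(\log M)/8$. Then every estimator has average squared error at least $cs^2$. Below, $c_1$ is a sufficiently small universal constant. On $\mathcal F_m(p)$, we have $\mathcal E(b)\ge\|b-b^\circ\|_2^2/2$.

*Proof of Theorem 4.* For the upper bound, integrate Theorem 2 with $K=\epsilon=1$. The approximation error vanishes, $m/n\le\psi_m(p)$, and the loss never exceeds eight.

*Step 1: within-patch weights.* Let $k=\min(mp,n)$ and take $b^*=\sqrt{c_1k/n}\,Q$, with $Q$ from Lemma 9(a). Each $[b]_p$ has at most $m$ nonzero rows, so the corresponding autoregressions lie in $\mathcal F_m(p)$. By Lemma 10(c), their divergences are at most $Cc_1k$. Hence

$$
\mathfrak R_m(p)\ge ck/n=c\min(1,mp/n).
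$$

This proves both lower bounds when $p>n$. Assume from now on that $p\le n$, and use the blocks of Appendix C.4.

*Step 2: one across-patch pattern.* Take $k=N_0$ and $b^*(z)=\sqrt{c_1k/n}\,Q(z^p)$. This filter has rank one and degree below $n$. The same argument gives

$$
\mathfrak R_m(p)\ge cN_0/n\ge c\min(1,L/n)/p .
$$

Together with Step 1, this proves (1).

*Step 3: several patterns at several scales.* Use the MA model if $H\ge L$, and otherwise the AR model, with $H<L\le n$. Retain the first $\lfloor\sqrt{p/m}\rfloor$ blocks, or all blocks if there are fewer.

In each retained block of $[b^*]_p$, fill the first $m$ columns with $\tau_iP_i$, and set all other entries to zero. The matrices $P_i$ are independent and uniform on the packings of Lemma 9(b) with $M=N_i$, and

$$
\tau_i^2=\frac{c_1mN_i}{\nu_i}=\frac{c_1m\theta_i}{p}.
$$

The rank is at most $m$, and the gain is at most $\sum_i\tau_i\le\sqrt{c_1}\le1/4$.

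Condition on all blocks except block $i$. By Lemma 10(a) or (b), the remaining alternatives have divergences at most $C\nu_i\tau_i^2=Cc_1mN_i$. There are at least $2^{mN_i}$ of them, separated by $c\tau_i$. The Bayes squared error on block $i$ is therefore at least $c\tau_i^2$.

Sum over the retained blocks. If all blocks were retained, (6) gives $\sum_i\theta_i\ge J$. Otherwise, every retained block has $\theta_i\ge1/2$. In either case,

$$
\mathfrak R_m(p)\ge c\,\frac mp\min\big(J,\sqrt{p/m}\big).
$$

Together with Step 1, this proves (2).

It remains to check the three matching cases. If $n\ge L$, then $J\asymp L/n$ and $J\le1\le\sqrt{p/m}$, so (2) matches the upper bound. If $p\ge\sqrt{nJ}$, then $\psi_m(p)\le2mp/n$, so (1) suffices. If $H\ge L$ and $p\ge mJ^2$, the inner minimum in (2) equals $J$. ∎
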